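# When Are Incentives Free? The Second-Best for Myopic Bandits with Many Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that learns from myopic consumers must persuade them to try unfamiliar products. We ask whether the cost of this persuasion becomes negligible, relative to the cost of learning, as the catalogue grows. We study the myopic multi-armed bandit problem with $n$ independent copies of each of $m$ bounded, explorable priors. The first-best regret is $Fn+o(n)$ and the second-best regret is $(F+P)n+o(n)$, and we determine both constants exactly. The price $P$ comes from a differential equation involving the large-deviation rates of the priors. It vanishes if and only if some prior has both the highest mean and the highest supremum. Our mechanism finds the best arm with certainty after $O(n)$ agents, even when sampling every arm requires exponentially many. When $P>0$ and the priors have bounded densities, mechanisms with independent phases lose an unbounded factor.

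**Keywords:** Incentivized Exploration · Information Design · Multi-Armed Bandits · Large Markets · Large Deviations

## 1 Introduction

A marketplace knows little about a listing until somebody buys it. Often it knows only the category, such as brand-name or generic. There are few categories and thousands of listings in each. The best product may well lie in a category that is mediocre on average, but no shopper wants to be the one who searches there. The marketplace can influence shoppers only because it has seen the outcomes of earlier purchases and they have not. This is the *myopic multi-armed bandit problem* (MMAB).

Maran, McMahan and Sauerberg [8] compare two planners in this model. The *first-best* planner pulls arms herself, while the *second-best* planner must make incentive-compatible (IC) recommendations. They characterize the continuous priors for which the two do equally well. The conditions are demanding: they fail whenever two arms have the same supremum and different means. They are also unaffected by adding copies of existing arms.

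Elsewhere in economics, incentive problems often fade as a market is replicated [9]. This suggests a question. *Does the second-best approach the first-best when every arm is replicated many times, and if not, how large is the gap?*

There are reasons to expect either answer. With many arms in a category, a small sample contains a nearly optimal one, which can compensate agents for exploring. On the other hand, a fully informed agent tries a less promising category only after all the arms of the favorite category have disappointed, and this is exponentially unlikely. We determine how these effects balance.

### 1.1 Past Work

Kremer, Mansour and Perry [5] introduced the model and found the optimal mechanism for two arms. Cohen and Mansour [3] solved it for many arms when all arms but the first take only the two extreme reward values. For general independent priors, the independent phases mechanism (IPM) of [8] has regret bounded independently of the number of agents. However, the bound proved there is exponential in $n$ in our setting. Constant regret is also known for finite correlated priors [7], and recent work weakens the assumptions on agents [2]. These last three works do not determine the optimal regret for general priors.

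The closest quantitative result is due to Sellke and Slivkins [11], who study noisy rewards. For priors from a fixed finite collection, they show that the number of agents needed to sample every arm is linear in the number of arms for some collections and exponential for others. Their general upper and lower bounds match up to a polynomial. Many arms are also known to help greedy agents when all arms share one prior [1].

We use several earlier ideas.

- Exploration can compound geometrically. This is visible in [3, 5], is developed in [11], and is used by Schiffer and Sellke [10] to amplify an exponentially rare event.
- Testing a recommendation against a weighted average of arms, and recommending an arm in order to create incentive slack, are from [11].
- Hiding a pull at a random position in a block of rounds is from [6].
- Deliberately forgetting the outcome of a pull is from [8].

### 1.2 Our Contributions

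We determine the second-best regret to leading order, for any fixed list of bounded, explorable priors (Theorem 1). To our knowledge, no asymptotically exact solution was known for many arms with general priors. The main step is to find the exact time $\tau_k n+o(n)$ at which arms with the $k$-th prior can first be recommended with non-negligible probability. This time reflects a trade-off among three quantities: how much bad news about the other arms is collected, how rare that news is, and how fast it lets exploration compound.

There are three consequences.

1. Incentives are asymptotically free exactly when one prior has both the highest mean and the highest supremum (Theorem 5). In particular, they are free whenever the priors have a common support.
2. The best arm can always be identified with certainty by $O(n)$ agents (Theorem 2). The exponential barrier for sampling every arm does not apply to finding the best one.
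3. When incentives are not free and the priors have bounded densities, independent phases lose an unbounded factor (Theorem 6).

## 2 Preliminaries

A *market* consists of distributions $D_1,\dots,D_m$ on $[0,1]$, called *types*, and an integer $n\ge2$. It has $n$ arms $(k,1),\dots,(k,n)$ of each type $k$. An arm $a$ of type $k$ has reward $R_a\sim D_k$, drawn once and independently of the other arms. All asymptotics are for $n\to\infty$ with the types fixed.

We write $X_k$ for a draw from $D_k$, $\mu_k$ for its mean, and $b_k$ for the supremum of its support. Types are labeled so that $\mu_1\ge\dots\ge\mu_m$. Let $b=\max_k b_k$, and call $k$ a *top type* if $b_k=b$. Our theorems make the standard explorability assumption, called pairwise non-dominance in [11]:

$$\Pr[X_i<\mu_m]>0\quad\text{for every } i. \tag{E}$$

Call a type $k$ *promising* if $b_k>\mu_1$ and $\Pr[X_i<\mu_k]>0$ for every $i$. Under (E) we have $b_i>\mu_i$ for all $i$, so type 1 and all top types are promising. Lemmas 1–5 do not use (E), which will let us apply them to conditioned markets.

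Agents $t=1,2,\dots$ arrive in order. Agent $t$ knows the priors, the policy and $t$, and sees only a recommendation $a^t$. The principal observes the resulting reward. A policy, possibly randomized, is *IC* if

$$\mathbb E\big[(R_a-R_{a'})\mathbf 1\{a^t=a\}\big]\ge0\quad\text{for all } t,a,a'.$$

Its *regret* is $\sum_{t\ge1}\mathbb E[R^*-R_{a^t}]$, where $R^*=\max_aR_a$. Note that $R^*\le b$ and $\mathbb E R^*=b-o(1)$. We use two benchmarks.

1. The *first-best* regret $\mathrm{FB}_n$ is the infimum of the regret over all policies.
2. The *second-best* regret $\mathrm{SB}_n$ is the infimum over IC policies.

### 2.1 Policies

Let $\bar R_i$ be the average reward of the $n$ arms of type $i$.

**Definition 1.** *The* slack *of a policy is*
$$S_t(k,i)=\mathbb E\big[(R_{a^t}-\bar R_i)\mathbf 1\{a^t\text{ has type }k\}\big].$$
*The policy is* type-IC *if $S_t(k,i)\ge0$ for all $t,k,i$.*

**Lemma 1.** *Every IC policy is type-IC. A type-IC policy becomes IC, with the same regret, if the arms of each type are first relabeled by secret, independent, uniformly random permutations.*

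*Proof.* For the first claim, sum the IC constraints over $a$ of type $k$ and average over $a'$ of type $i$.

For the second, the relabeled rewards have the original law and are independent of the permutations. Condition on these rewards and on the relabeled run, and suppose it recommends an arm of type $k$. This arm is a given real arm $a$ of type $k$ with probability $1/n$. Given that, a real arm $a'\neq a$ of type $i$ is uniform among the remaining relabeled arms of its type. So the IC expression equals $S_t(k,i)/n$ if $i\ne k$, and $S_t(k,k)/(n-1)$ if $i=k$. ∎

Slack is linear when one of several policies is selected at random at the start. Thus one policy's positive slack can pay for another's negative slack.

A policy may decide, before a pull, not to *record* the outcome. Its recommendations depend only on its random seed and its record. Given these, the unrecorded arms retain their priors. Also, the round in which an arm is first recorded is independent of that arm's reward.

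The *estimate* of an arm is its reward if recorded, and its prior mean otherwise. Let $Y_i$ be the average estimate in type $i$. This is the conditional expectation of $\bar R_i$. The *default* action recommends an arm of highest estimate and does not record the outcome. It contributes a nonnegative amount to every slack.

### 2.2 Opening Times

For $z\ge0$ let
$$I_i(z)=\sup_{\lambda\ge0}\big\{\lambda z-\ln\mathbb E e^{\lambda(\mu_i-X_i)}\big\}.$$
This function is convex and nondecreasing, with $I_i(0)=0$. It is finite when $\Pr[X_i\le\mu_i-z]>0$, and $I_i(z)\ge2z^2$ by Hoeffding's lemma. We use Cramér's theorem [4, Theorem 2.2.3 and Corollary 2.2.19]: the average $\bar X$ of $j$ independent draws from $D_i$ satisfies

$$\Pr[\bar X\le\mu_i-z]\le e^{-jI_i(z)},\qquad \lim_{j\to\infty}\tfrac1j\ln\Pr[\bar X\le\mu_i-z]=-I_i(z).\tag{1}$$

**Definition 2.** *A* plan *is a pair $s,z\in[0,1]^m$ with every $I_i(z_i)$ finite. Its* length *is $\sum_is_i$, its* rarity *is $\sum_is_iI_i(z_i)$, and its* level *is $\max_i(\mu_i-s_iz_i)$. It is* within budget *$(\theta,\ell)$ if its length is at most $\theta$ and its rarity is at most $\ell$. The infimum of the levels of such plans is $\operatorname{lev}(\theta,\ell)$.*

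A plan describes sampling $s_in$ arms of type $i$ and finding their average to be $z_i$ below the mean. The *empty plan* has $s=z=0$.

Plans can be averaged by averaging the numbers $s_i$ and $s_iz_i$. Length is linear under this operation, and rarity is convex because $I_i$ is. Hence the vectors $(\mu_i-s_iz_i)_i$ within a given budget form a convex set, and $\operatorname{lev}$ is convex. It is also nonincreasing in both arguments, and
$$\mu_1-\min\{\theta,\sqrt{\ell/2}\}\le\operatorname{lev}(\theta,\ell)\le\mu_1.$$
It is therefore continuous on $[0,\infty)^2$.

Let $g_k(x)=\mathbb E(X_k-x)_+$. For a promising type $k$, define

$$h_k(x)=\frac1{\ln\big(1+\frac{g_k(x)}{x-\mu_k}\big)}\quad(\mu_k<x\le\mu_1),\qquad h_k(x)=0\quad(x\le\mu_k).$$

Since $g_k(\mu_1)>0$, this function is finite, continuous and nondecreasing. Put
$$f_k(\theta,\ell)=h_k(\operatorname{lev}(\theta,\ell)),\qquad H=h_k(\mu_1).$$
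Then $f_k$ is continuous, nonincreasing in both arguments, and takes values in $[0,H]$.

**Lemma 2.** *Let $k$ be promising. For each $L>0$, the equation*
$$\theta_L(\ell)=\int_\ell^L f_k(\theta_L(v),v)\,dv,\qquad 0\le\ell\le L,\tag{2}$$
*has a unique solution. As $L\to\infty$ it increases to a finite limit $\theta_\infty$, which satisfies $\theta_\infty'(\ell)=-f_k(\theta_\infty(\ell),\ell)$. For every $\varepsilon>0$ there is an $L>0$ with*
$$\operatorname{lev}(\theta_\infty(L)+\varepsilon,L)<\mu_k.\tag{3}$$

*Proof.* Existence follows from Peano's theorem. Since $f_k$ is nonincreasing in $\theta$, the distance between two solutions of the differential equation cannot grow as $\ell$ decreases. In particular, solutions cannot cross. This gives uniqueness and monotonicity in $L$.

Choose $y<\mu_k$ with $\Pr[X_i\le y]>0$ for all $i$. The plan $s_i=1$, $z_i=(\mu_i-y)_+$ has length $m$, level at most $y$, and some finite rarity $\ell^\circ$. So $f_k(\theta,\ell)=0$ when $\theta\ge m$ and $\ell\ge\ell^\circ$, and hence $\theta_L\le m+H\ell^\circ$. Bounded convergence gives the equation for $\theta_\infty$.

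It follows that $\int_0^\infty f_k(\theta_\infty(v),v)\,dv<\infty$. Thus for each $\delta>0$ there is an $L>\ell^\circ$ with $\operatorname{lev}(\theta_\infty(L),L)\le\mu_k+\delta$. With $\alpha=\min\{1,\varepsilon/m\}$, convexity and monotonicity give
$$\operatorname{lev}(\theta_\infty(L)+\varepsilon,L)\le(1-\alpha)(\mu_k+\delta)+\alpha y.$$
This is below $\mu_k$ for small $\delta$. ∎

**Definition 3.** *The* opening time *of a promising type $k$ is $\tau_k=\theta_\infty(0)$. Under (E), set*
$$\beta(\theta)=\max\{b_k: k\text{ promising},\ \tau_k\le\theta\},\qquad P=\int_0^\infty\big(b-\beta(\theta)\big)\,d\theta.$$
*Set $F=\sum_{k\text{ top}}(b-\mu_k)$ if no type has an atom at $b$, and $F=0$ otherwise.*

Since $\tau_1=0$, the function $\beta$ is well defined. Since top types are promising, $P$ is finite.

## 3 Mechanism

### 3.1 Intuition

Take two types with $\mu_1>\mu_2$ and $b_1<b_2$. Sampling a few arms of type 1 gives later agents almost $b_1$. They lose $b_2-b_1$ each until type 2 can be sampled, so here $P=(b_2-b_1)\tau_2$.

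By Lemma 1, an arm of type 2 has to compete only with the *average* arm of type 1. Suppose that average is $x>\mu_2$. Exploring an arm of type 2 costs $x-\mu_2$ in slack. Recommending it afterwards whenever its reward exceeds $x$ earns $g_2(x)$ in every later round. So the probability of having explored can grow by a factor
$$1+\frac{g_2(x)}{x-\mu_2}=e^{1/h_2(x)}$$
per round.

A lower $x$ gives faster growth, but low averages are rare and take time to observe. At round $\theta n$, with exploration probability $e^{-n\ell}$, the lowest average that is common enough to use is $\operatorname{lev}(\theta,\ell)$. Reducing $\ell$ by $d\ell$ then takes $nf_2(\theta,\ell)\,d\ell$ rounds. This is equation (2).

The search for bad news hurts the agents who carry it out. It also involves recommending arms that may be known to be inferior. We therefore run it with a probability that vanishes only polynomially. This makes its welfare cost negligible without changing its speed on the exponential scale.

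### 3.2 Mechanism

Fix $\eta>0$ and let $n$ be large. We build the *scouting mechanism* (SM) from three components.

**Scouts.** A scout for a promising type $k$ has a plan $(s,z)$, a *threshold* $x\in[\mu_k,\mu_1]$ that is at least the plan's level, and a round $t>\sum_i\lceil s_in\rceil$.

1. Starting in round 1, go through the types $i$ with $\mu_i>x$ in order. Pull and record $\lceil s_in\rceil$ arms of type $i$. If their average exceeds $\mu_i-z_i$, the scout *fails* and uses the default forever.
2. If the scout has not failed, pull and record arm $(k,1)$ in round $t$.
3. If that reward exceeds $x$, recommend this arm in all later rounds.

All unspecified rounds use the default.

**Pilots.** The pilot for $k$ is a lottery over scouts. If $\mu_k=\mu_1$, it is the single scout with the empty plan, threshold $\mu_1$ and round 1.

Otherwise let $\varepsilon=\eta/(3H+5)$, and take $L$ as in (3). Choose an integer $N$ with $\Delta=L/N\le\varepsilon$. Put $\ell_j=L-j\Delta$ and $\theta_j=\theta_\infty(\ell_j)$. Assign a plan and a threshold $x_j$ to each *stage* $j=0,\dots,N+1$:

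- Stage 0 has $x_0=\mu_k$ and a plan within budget $(\theta_0+\varepsilon,L)$ of level at most $\mu_k$.
- Stage $1\le j\le N$ has a plan within budget $(\theta_j,\ell_{j-1})$ and a threshold $x_j\in(\mu_k,\mu_1]$ that is at least its level. We require $h_k(x_j)\le f_k(\theta_j,\ell_{j-1})+\varepsilon/L$, which is possible by continuity of $h_k$.
- Stage $N+1$ has the empty plan and $x_{N+1}=\mu_1$.

These choices do not depend on $n$. Let $p_j$ be the probability that a scout with the data of stage $j$ does not fail. Define targets and deadlines by
$$C_j=e^{-n(\ell_j+2\Delta)},\qquad \sigma_j=\theta_j+(H+2)\varepsilon+2\varepsilon j/N\qquad(0\le j\le N),$$
$$C_{N+1}=g_k(\mu_1)/2,\qquad\sigma_{N+1}=\tau_k+\eta.$$

Stage 0 is the single round $\lfloor\sigma_0n\rfloor$. Stage $j\ge1$ consists of the rounds in $(\sigma_{j-1}n,\sigma_jn]$. Set $c_t=0$ before stage 0, $c_t=C_0$ in stage 0, and
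$$c_t=\min\{C_j,\ e^{1/h_k(x_j)}c_{t-1}\}\quad\text{in stage }j\ge1.$$
For each round $t$ of each stage $j$, the pilot selects the scout with that stage's data and round $t$ with probability
$$w_t=\frac{c_t-c_{t-1}}{p_j\,g_k(x_j)}.$$
With the remaining probability it always uses the default.

**The routine $\mathrm{Explore}(A,A')$.** Here $A'\subseteq A$ are nonempty sets of promising types. Let
$$\gamma=\min_{k\in A}g_k(\mu_1),\quad B=\lceil n^{1/4}\rceil,\quad W=\lceil2n^{1/4}/\gamma\rceil,\quad V=\lceil2/\gamma\rceil.$$

1. *Opening.* This step lasts $\lceil(\max_{k\in A}\tau_k+2\eta)n\rceil$ rounds. Select one branch: the pilot for $k$ with probability $n^{-1/4}$ for each $k\in A$, and the *main branch* otherwise.

   The main branch reserves for each $k\in A$ a window of $B$ blocks of $W$ rounds inside $((\tau_k+\eta)n,(\tau_k+2\eta)n]$. The windows are disjoint, which is possible since $BW=O(\sqrt n)$. In a uniformly random round of the $j$-th block, it pulls and records $(k,j)$. In all other rounds it uses the default.

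2. *Sweep.* In every branch, for each $k\in A'$ and $j=1,\dots,n$, use a block of $V$ rounds. The *champion* is the best arm of type $k$ recorded before the block, or $(k,1)$ if there is none.

   If one of $(k,1),\dots,(k,j-1)$ has reward $b_k$, recommend the champion throughout the block. Otherwise pull and record $(k,j)$ in a uniformly random round, and recommend the champion in the others.

**The scouting mechanism.** Let $A$ be the set of promising types. If no type has an atom at $b$, let $A'$ be the set of top types. Otherwise let $A'$ consist of one type with such an atom. List the types outside $A'$ as $k_1,k_2,\dots$ in nonincreasing order of supremum.

0. Secretly relabel the arms as in Lemma 1.
1. Run $\mathrm{Explore}(A,A')$.
2. For $j=1,2,\dots$, let $E_j$ be the event that every arm with type in $A'\cup\{k_1,\dots,k_{j-1}\}$ has reward less than $b_{k_j}$. If $E_j$ fails, go to step 3. Otherwise run $\mathrm{Explore}(\{k_j\},\{k_j\})$ for the market conditioned on $E_j$, giving the routine a fresh seed and an empty record.
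3. Recommend the best arm found, forever.

## 4 Analysis

**Theorem 1 (Main Result).** *For any types satisfying (E),*
$$\mathrm{FB}_n=Fn+o(n)\qquad\text{and}\qquad\mathrm{SB}_n=(F+P)n+o(n).$$

We first show that SM is IC and then bound its regret. After that we show that no IC policy does better.

**Lemma 3.** *Consider a scout for $k$ with threshold $x$ and round $t$, which avoids failure with probability $p$. For every $i\ne k$,*
$$S_t(k,i)\ge-p(x-\mu_k),\qquad S_r(k,i)\ge p\,g_k(x)\quad\text{for } r>t.$$
*All its other slacks are nonnegative.*

*Proof.* We may ignore default actions. Once type $i$ has passed its test, $Y_i\le\mu_i-s_iz_i\le x$. An untested type starts with $Y_i=\mu_i\le x$, and type $k$ is untested.

A pull of type $i$ in step 1 occurs on the event that all earlier types passed. Against an earlier type, its conditional advantage is at least $\mu_i-x>0$. The event is independent of the rewards of all types $i'\ge i$, so against these the advantage is $\mu_i-\mu_{i'}\ge0$.

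In step 2 the conditional advantage is at least $\mu_k-x$ against $i\neq k$, and is zero against $k$.

In step 3 the reward $R$ exceeds $x\ge\mu_k$. The advantage is at least $R-x$ against $i\ne k$, and is $(1-1/n)(R-\mu_k)\ge0$ against $k$. Since $R$ is independent of the tests, taking expectations proves the claim. ∎

**Lemma 4.** *For large $n$, the pilot for a promising type $k$ is well defined and type-IC. It has $S_t(k,i)\ge g_k(\mu_1)/2$ for all $i\ne k$ and $t>(\tau_k+\eta)n$.*

*Proof.* If $\mu_k=\mu_1$, this is immediate from Lemma 3. Assume $\mu_k<\mu_1$.

*The scouts have time for their tests.* The plan of stage 0 has length at most $\sigma_0-\varepsilon$. For $1\le j\le N$, the plan has length at most $\theta_j\le\theta_{j-1}+H\Delta\le\sigma_{j-1}-2\varepsilon$. Rounding adds at most $m$ pulls.

*The targets are reached.* Stage $1\le j\le N$ must multiply $c_t$ by $e^{n\Delta}$, which takes $\lceil n\Delta h_k(x_j)\rceil$ rounds. By monotonicity of $f_k$,
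$$\theta_j-\theta_{j-1}=\int_{\ell_j}^{\ell_{j-1}}f_k(\theta_\infty(v),v)\,dv\ge\Delta f_k(\theta_j,\ell_{j-1}).$$
Hence $\Delta h_k(x_j)\le\sigma_j-\sigma_{j-1}-\varepsilon/N$, and the stage is long enough. The last stage needs at most $\lceil2n\Delta H\rceil$ rounds, while $\sigma_{N+1}-\sigma_N=(2H+1)\varepsilon$.

*The probabilities sum to at most one.* For large $n$ the targets increase, so $w_t\ge0$. Stage $j$ has total weight at most $C_j/(p_jg_k(\mu_1))$. For $j\le N$ its plan has rarity at most $\ell_j+\Delta$, so (1) gives $p_j\ge e^{-n(\ell_j+\Delta)-o(n)}$. The weight of such a stage is thus at most $e^{-n\Delta+o(n)}$. The last stage has $p_{N+1}=1$ and weight at most $1/2$.

*The slacks are nonnegative.* By Lemma 3 it suffices to consider $S_t(k,i)$ with $i\neq k$ and $t$ in some stage $j$. Scouts with earlier rounds contribute at least $c_{t-1}$ in total, and scouts with later rounds contribute at least zero. Therefore
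$$S_t(k,i)\ge c_{t-1}-(c_t-c_{t-1})\frac{x_j-\mu_k}{g_k(x_j)}\ge0.$$
The last inequality uses $x_0=\mu_k$ for $j=0$, and $e^{1/h_k(x_j)}-1=g_k(x_j)/(x_j-\mu_k)$ for $j\ge1$. After the last stage, the slack is at least $C_{N+1}$. ∎

**Lemma 5.** *For large $n$, $\mathrm{Explore}(A,A')$ is type-IC. It lasts a deterministic $O(n)$ rounds and finds a best arm of each type in $A'$. Every champion of type $k$ has expected reward $b_k-o(1)$, uniformly over blocks.*

*Proof.* In the opening, only the main branch's window pulls need to be paid for. Their timing is independent of the rewards. So in the window of $k$ they contribute at least $-1/W$ to $S_t(k,i)$ for $i\ne k$, and zero to $S_t(k,k)$. By Lemma 4, the pilot for $k$ contributes at least $n^{-1/4}\gamma/2\ge1/W$ for $i\ne k$.

The main branch has probability $1-o(1)$. On it, every champion is at least the maximum of $B$ independent draws. This proves the claim about champions.

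During the sweep of $k$, the recommended type is $k$ with certainty. Hence
$$S_t(k,i)=\mathbb E R_{a^t}-\mu_i\ge b_k-o(1)-1/V-\mu_1.$$
This is positive for large $n$, because $1/V\le\gamma/2\le(b_k-\mu_1)/2$. Finally, the sweep either records every arm of type $k$ or finds one with reward $b_k$. ∎

**Theorem 2.** *Under (E), SM is IC for large $n$. With probability one, it recommends a best arm to every agent after the first $O(n)$.*

*Proof.* The events $E_j$ are decreasing. Whenever SM has to test $E_j$, it can do so, because it has found a best arm of each type involved.

Conditioning on $E_j$ restricts the priors of these types to $[0,b_{k_j})$ and preserves independence. The result is again a market, with types that do not depend on $n$. In this market every mean is below $b_{k_j}$, since each unrestricted type $i$ has $\mu_i<b_i\le b_{k_j}$. The prior of $k_j$ is unchanged. Every prior also retains mass below $\mu_{k_j}$, by (E) and $\mu_{k_j}<b_{k_j}$. So $k_j$ is promising there, and Lemma 5 applies.

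If $E_j$ is the first event to fail, an arm already found has reward at least $b_{k_j}$, and no arm of a remaining type can beat it. If none fails, every type is swept. In both cases step 3 recommends a best arm, and it starts within $O(n)$ rounds.

Step 1 is type-IC by Lemma 5. The $j$-th run in step 2, if it occurs, occupies a fixed set of rounds. In those rounds, $E_j$ contributes nonnegative slack by Lemma 5. Its complement also does, because a best arm is being recommended. The same holds after all runs end. Lemma 1 completes the proof. ∎

**Theorem 3.** *Under (E), SM has regret at most $(F+P+2\eta)n+o(n)$.*

*Proof.* Consider the opening in step 1. The pilots have total probability $o(1)$ and run for $O(n)$ rounds, so they cost $o(n)$. The windows cost $O(\sqrt n)$, and the first $2\eta n$ rounds cost at most $2\eta n$.

In any other round $t$, the main branch has recorded $B$ arms of every promising type with $\tau_k+2\eta\le t/n$. So the default has expected reward at least $\beta(t/n-2\eta)-o(1)$. Summing over $t$, the opening costs at most $(P+2\eta)n+o(n)$.

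In the sweep, recommendations of champions cost $o(n)$ in total by Lemma 5. The pull of $(k,j)$ costs at most $(b-\mu_k)\Pr[X_k<b]^{j-1}$. These costs sum to $Fn+O(1)$.

Finally, $\Pr[X_k<b_{k_1}]<1$ for $k\in A'$, so $E_1$ is exponentially unlikely. Step 2 therefore costs $o(1)$, and step 3 costs nothing. ∎

We turn to the lower bound. We may assume that the policy records every pull, and we write $Y_i(t)$ for the value of $Y_i$ after $t$ rounds. The next lemma shows that adaptive sampling cannot produce substantially worse news than a plan does.

**Lemma 6.** *For all $\theta,\ell\ge0$ there is a probability vector $q$ such that, under every policy,*
$$\Pr\big[q\cdot Y(t)<\operatorname{lev}(\theta,\ell)\text{ for some }t\le\theta n\big]\le n^{2m}e^{-(n-1)\ell}.$$

*Proof.* The vectors $(\mu_i-s_iz_i)_i$ within budget $(\theta,\ell)$ form a convex set. It is disjoint from the open orthant $\{y:\max_iy_i<\operatorname{lev}(\theta,\ell)\}$. A separating hyperplane gives a probability vector $q$ with
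$$\sum_iq_i(\mu_i-s_iz_i)\ge\operatorname{lev}(\theta,\ell)\tag{4}$$
for every plan within this budget.

Generate the rewards from $m$ independent i.i.d. sequences, assigning the $j$-th term of sequence $i$ to the $j$-th distinct arm of type $i$ that is pulled. Let $Z_{i,j}$ be the positive part of $\mu_i$ minus the average of the first $j$ terms, with $Z_{i,0}=0$. Put $U_i=\max_{j\le n}jI_i(Z_{i,j})$.

For $w\ge0$, the set $\{z:jI_i(z)>w\}$ is a half-line in $(0,\infty)$. So (1) and a union bound give $\Pr[U_i>w]\le ne^{-w}$. Integrating,
$$\mathbb Ee^{(1-1/n)U_i}\le1+n(n-1)\le n^2.$$
The $U_i$ are independent, so Markov's inequality gives
$$\Pr\Big[\sum_iU_i>n\ell\Big]\le n^{2m}e^{-(n-1)\ell}.$$

Suppose that $\sum_iU_i\le n\ell$, and that $j_i$ distinct arms of type $i$ have been pulled by round $t\le\theta n$. Then $s_i=j_i/n$ and $z_i=Z_{i,j_i}$ form a plan within budget. Since $Y_i(t)\ge\mu_i-s_iz_i$, the claim follows from (4). ∎

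**Lemma 7.** *Fix an IC policy and a type $k$. Let $u_t$ be the expected number of distinct arms of type $k$ pulled by round $t$. If $q$ is a probability vector, $x\le1$, and $\Pr[q\cdot Y(t-1)<x]\le\delta$, then*
$$(x-\mu_k)(u_t-u_{t-1})\le g_k(x)\,u_{t-1}+\delta.\tag{5}$$

*Proof.* Let $G$ be the event that $a^t$ has type $k$. Conditioning on the seed and the history,
$$0\le\sum_iq_iS_t(k,i)=\mathbb E\big[(R_{a^t}-q\cdot Y(t-1))\mathbf 1_G\big]\le\mathbb E\big[(R_{a^t}-x)\mathbf 1_G\big]+\delta.$$
First pulls contribute $(\mu_k-x)(u_t-u_{t-1})$ to the last expectation. Repeated pulls contribute at most
$$\sum_{a\text{ of type }k}\mathbb E\big[(R_a-x)_+\mathbf 1\{a\text{ was pulled before round }t\}\big].$$
This sum equals $g_k(x)u_{t-1}$, because the time of an arm's first pull is independent of its reward. ∎

When $k$ is promising and $\mu_k<x\le\mu_1$, inequality (5) can be written as
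$$u_t+\frac{\delta}{g_k(x)}\le e^{1/h_k(x)}\Big(u_{t-1}+\frac{\delta}{g_k(x)}\Big).\tag{6}$$

**Lemma 8.** *Let $k$ be promising and $0\le\theta<\tau_k$. Uniformly over IC policies, the probability that type $k$ is pulled in the first $\theta n$ rounds is $e^{-\Omega(n)}$.*

*Proof.* Choose $L$ and $N\ge2$ so that $\Delta=L/N$ satisfies $\theta_L(0)-3H\Delta>\theta$. Put $\ell_j=L-j\Delta$ and $\rho_0=0$. By the intermediate value theorem, we can define $\rho_{j+1}\ge\rho_j$ by
$$\rho_{j+1}=\rho_j+\Delta f_k(\rho_{j+1},\ell_j).$$

We claim that
$$u_{\lfloor\rho_jn\rfloor}\le e^{-n\ell_j+o(n)}\qquad(0\le j\le N).\tag{7}$$
This holds for $j=0$, and the inductive step is trivial if $\rho_{j+1}=\rho_j$. Otherwise $x=\operatorname{lev}(\rho_{j+1},\ell_j)$ exceeds $\mu_k$. By Lemmas 6 and 7, inequality (6) holds for all $t\le\rho_{j+1}n$, with $\delta=e^{-n\ell_j+o(n)}$. There are at most $n\Delta h_k(x)+1$ rounds in $(\rho_jn,\rho_{j+1}n]$. Together they multiply $u_t+\delta/g_k(x)$ by at most $e^{n\Delta+O(1)}$. This proves (7).

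Next we claim that $\theta_L(\ell_{j-1})\le\rho_j+H\Delta$ for $1\le j\le N$. This holds for $j=1$, since $\theta_L(L)=0$. The inductive step has two cases.

*Case 1: $\theta_L(\ell_{j-1})\le\rho_{j+1}$.* Then $\theta_L(\ell_j)\le\rho_{j+1}+H\Delta$, because $f_k\le H$.

*Case 2: $\theta_L(\ell_{j-1})>\rho_{j+1}$.* On $[\ell_j,\ell_{j-1}]$, the integrand in (2) is at most $f_k(\rho_{j+1},\ell_j)$. Hence
$$\theta_L(\ell_j)\le\theta_L(\ell_{j-1})+\rho_{j+1}-\rho_j\le\rho_{j+1}+H\Delta.$$

Taking $j=N-1$ gives $\rho_{N-1}\ge\theta_L(2\Delta)-H\Delta\ge\theta_L(0)-3H\Delta>\theta$. By (7), the probability in question is at most $e^{-n\Delta+o(n)}$. ∎

**Theorem 4.** *Under (E), $\mathrm{FB}_n\ge Fn-o(n)$ and $\mathrm{SB}_n\ge(F+P)n-o(n)$.*

*Proof.* Consider a policy with finite regret. We count pulls of top types and of other types separately.

*Top types.* We show that these pulls cost at least $Fn-o(n)$. We may assume that no type has an atom at $b$. Let $a$ be an arm of a top type $k$, let $G$ be the event that it is never pulled, and let $M$ be the highest reward among the other arms. Both $G$ and $M$ are determined by the seed and the other rewards, and $M<b$ almost surely.

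Every round has expected regret at least $\mathbb E[\mathbf 1_G\,g_k(M)]$. Since $g_k(M)>0$, finite regret forces $\Pr[G]=0$. The first pull of $a$ therefore costs $\mathbb ER^*-\mu_k$. Summing over $a$ gives $Fn-o(n)$, which proves the first bound.

*Other types.* Now let the policy be IC, and let $k(t)$ be the type of $a^t$. In round $t$, pulls of non-top types cost at least
$$\mathbb E[b-b_{k(t)}]-(b-\mathbb ER^*).$$
Fix $\eta>0$. By Lemma 8, with probability $1-o(1)$ no promising type $k$ is pulled in the first $(\tau_k-\eta)n$ rounds. Every other type has $b_k\le\mu_1<\beta(0)$. So the cost in round $t$ is at least $b-\beta(t/n+\eta)-o(1)$, uniformly in $t$ and in the policy.

Summing over $t\le n\max_k\tau_k$ gives at least $(P-\eta)n-o(n)$. Since $\eta$ is arbitrary, the second bound follows. ∎

*Proof of Theorem 1.* Theorems 2–4 give the claim for $\mathrm{SB}_n$, on letting $\eta\to0$. For $\mathrm{FB}_n$, pull the arms with types in $A'$ one at a time, stopping early if the reward $b$ appears. Pull all remaining arms if $E_1$ occurs, and then use the best arm found. As in Theorem 3, this costs at most $Fn+O(1)$, matching Theorem 4. ∎

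*Remark 1.* Theorem 2 depends on ruling arms out without pulling them. Suppose $b_k<x<\mu_1$, so that $g_k(x)=0$. Hoeffding's lemma and conditional Jensen give
$$\Pr[Y_1(t)<x]\le e^{-2n(\mu_1-x)^2}.\tag{8}$$
By (5), $u_t\le te^{-\Omega(n)}$. Thus pulling even one arm of type $k$ with probability $1/2$ takes exponentially many agents. This is the barrier found in [11].

## 5 Achieving First-Best

For continuous priors, order the arms by decreasing supremum, breaking ties by mean. Theorem 4 of [8] states that an IC mechanism attains the first-best exactly when two conditions hold: the means are nonincreasing in this order, and $\mathbb E[X_i\mid X_i<b_k]\le\mu_k$ whenever $i$ precedes $k$. In a large market the second condition disappears, and the first matters only at the top.

**Theorem 5.** *Under (E), $\mathrm{SB}_n-\mathrm{FB}_n=o(n)$ if and only if some type has $\mu_k=\mu_1$ and $b_k=b$. If no type has an atom at $b$, then $\mathrm{SB}_n/\mathrm{FB}_n\to1+P/F$.*

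*Proof.* We have $P=0$ exactly when some top type has $\tau_k=0$. If $\mu_k=\mu_1$, then $f_k=0$ and so $\tau_k=0$. If $\mu_k<\mu_1$, then $\theta_\infty'(0)=-h_k(\mu_1)<0$. Since $\theta_\infty\ge0$, this gives $\tau_k>0$. Now apply Theorem 1. ∎

For example, take continuous priors with support $[0,1]$ and unequal means. The first-best is unattainable for every $n$, yet the ratio of the two regrets tends to 1. In contrast, take $D_1$ uniform on $[0.3,0.9]$ and $D_2$ uniform on $[0,1]$. Then the ratio tends to $1+\tau_2/5>1$.

The opening time can be estimated by a single integral.

**Proposition 1.** *Let $J(x)=\sum_iI_i((\mu_i-x)_+)$. For a promising type $k$,*
$$0\le\tau_k-\int_{\mu_k}^{\mu_1}\frac{|J'(x)|}{\ln\big(1+\frac{g_k(x)}{x-\mu_k}\big)}\,dx\le k-1.$$

*Proof.* On $[\mu_k,\mu_1]$, the function $J$ is finite, convex, continuous and strictly decreasing, with $J(\mu_1)=0$. Convexity gives $sI_i(z)\ge I_i(sz)$, so a plan of level $y$ has rarity at least $J(y)$. Thus for $x\in[\mu_k,\mu_1]$ we have $\operatorname{lev}(\theta,J(x))\ge x$. Equality holds when $\theta\ge k-1$, as shown by the plan with $s_i=\mathbf 1\{i<k\}$ and $z_i=(\mu_i-x)_+$.

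The inequality gives $\tau_k\ge\int_0^{J(\mu_k)}h_k(J^{-1}(\ell))\,d\ell$, which is the stated integral after a change of variables. The equality shows that $f_k(\theta,\ell)$ does not depend on $\theta\ge k-1$, and vanishes there for $\ell\ge J(\mu_k)$. Hence $k-1+\int_\ell^\infty f_k(k-1,v)\,dv$ solves the differential equation. It is nonnegative, so it dominates every $\theta_L$. Evaluating at $\ell=0$ gives the upper bound. ∎

Finally, we ask whether the architecture of IPM could attain the second-best.

**Definition 4.** *A policy has* independent phases *if it takes the arms in a fixed order and gives each a fixed finite interval of rounds, its phase. During a phase only that arm may be recorded. The arm must be recorded by the end of its phase, unless the record already shows that it cannot beat all other arms.*

**Theorem 6.** *Suppose that (E) holds, $P>0$, and the priors have bounded densities. Then every IC policy with independent phases has regret $\omega(n)$. For uniform priors, its regret is $\Omega(n\log n)$.*

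*Proof.* Let $a$ be an arm of a top type $k$. Since $P>0$, we have $\mu_k<\mu_1$. Set $x=(\mu_k+\mu_1)/2$, and let $u_t$ be the probability that $a$ has been recorded by round $t$.

Average the IC constraints for $a$ over the arms of type 1. The proof of Lemma 7 then gives (6), with $\delta=e^{-\Omega(n)}$ by (8). Pulls of the unrecorded arm $a$ that leave it unrecorded only add a nonpositive term, since $\mu_k<x$. During the phase of $a$, the probability $u_t$ rises from 0 to 1, because no reward equals $b$. So this phase lasts at least $cn$ rounds, for a constant $c>0$ and all large $n$.

Let $b'<b$ be the maximum of $\mu_1$ and the suprema of the non-top types. Let $Q$ bound the densities, and put $d=\min\{b-b',1/(2Q)\}$. Consider the phase of the $j$-th top arm in the order. By a union bound, with probability at least $1/2$ the first $j$ top arms all have reward at most $b-d/j$. Every estimate is then at most $b-d/j$ throughout the phase. So each of its rounds has expected reward at most $b-d/(2j)$, and the regret is at least
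$$cn\sum_{j=1}^n\Big(\frac d{2j}-(b-\mathbb ER^*)\Big)_+.$$
The sum tends to infinity because $b-\mathbb ER^*\to0$. For uniform priors, $b-\mathbb ER^*=O(1/n)$ and the sum is $\Omega(\log n)$. ∎

## 6 Future Work

Our results are asymptotic, and the error terms depend on the priors. When $P=0$, it would be interesting to know the true order of $\mathrm{SB}_n-\mathrm{FB}_n$. Another direction is a large market in which all the priors differ, so that secret relabeling is unavailable. Lastly, a scout may recommend an arm that the principal knows to be inferior and from which she learns nothing. We do not know the optimal constant when such recommendations are forbidden.
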